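\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{Gaps in Stochastic Perron's Method for Stochastic Target Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
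In this paper, we study stochastic Perron's method for stochastic target problems with jumps when comparison for the Hamilton-Jacobi-Bellman equation is not assumed. Our examples satisfy all the other hypotheses of the verification theorem of Bayraktar and Li (Journal of Optimization Theory and Applications, 2016). In a scalar linear model with horizon $T$, the two Perron envelopes agree for every bounded $L$-Lipschitz payoff if and only if $L(1-e^{-T})\le 1$. We also show that the envelopes and the value function can be prescribed. Let $f_-\le f\le f_+$ be bounded functions that are lower semi-continuous, lower semianalytic and upper semi-continuous, respectively. Then they are, throughout a time interval, the lower envelope, the value function and the upper envelope of a problem with smooth data and four additional state variables.
\end{abstract}

\section{Introduction}

A stochastic target problem asks for the least initial level from which a controlled process $Y$ can be made to finish almost surely above a payoff $g(X(T))$. Soner and Touzi \cite{ST1,ST2} showed by dynamic programming that its value function $u$ is a possibly discontinuous viscosity solution of a Hamilton-Jacobi-Bellman (HJB) equation. Jumps and unbounded controls were added in \cite{Bo,BET,Mo}. Bayraktar and Li \cite{BL} treated this general setup by the stochastic Perron method of \cite{BS1,BS2}. They construct envelopes
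\[
u^-\le u\le u^+
\]
and prove that $u^-$ is a viscosity super-solution and $u^+$ a sub-solution. Their verification theorem \cite[Theorem 5.1]{BL} assumes a comparison principle and concludes that the three functions agree. Comparison remains a hypothesis in recent uses of the method, such as \cite[Theorem 2.2]{BDE}.

Our aim is to find out what survives without this hypothesis. One might hope that the other assumptions imply it, or that $u^-$ and $u^+$ are at least the semi-continuous envelopes of $u$. We show that neither is true. The first result concerns the scalar model
\begin{equation}\label{eq:linear}
dX=\alpha\,ds+X\,dW-X(s-)\,dN,\qquad dY=\alpha\,dW+\gamma\,(dN-ds),
\end{equation}
where $N$ is a Poisson process of rate one and $(\alpha,\gamma)$ is the control. Here $u^-=u=u^+$ for every bounded $L$-Lipschitz payoff exactly when $L(1-e^{-T})\le1$. Above this threshold there is a smooth payoff for which $u$ vanishes on an open set where $u^+$ is positive.

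The second result shows that the inequalities $u^-\le u\le u^+$ cannot be improved in general. The functions $u^-$, $u$ and $u^+$ are lower semi-continuous (LSC), lower semianalytic and upper semi-continuous (USC) in the state, respectively. We prove that every bounded ordered triple of such functions on $\R^n$ occurs, on all of $[0,1]\times\R^{n+4}$, for a problem with $C^\infty$ data. For instance, one can have $u^-=0$, $u=1$ and $u^+=2$ there. One can also have a value function that is not Borel measurable.

In all our examples, $Y$ is the martingale used in \cite{BD} and \cite[Section 6]{BL} to embed ordinary control problems into target problems. The only departure from that embedding is that the hedge $\alpha$ enters the drift of $X$, as in the large investor model of \cite{CM}. The Hamiltonian is finite, continuous and independent of $y$, and there is no terminal boundary layer. The gaps come from two effects. The feedback of the hedge makes $u$ discontinuous on a hyperplane where the volatility vanishes. A jump then sends every state to this hyperplane, so the defect is felt on open sets.

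Several ingredients have precedents. Coupled forward-backward equations can lose solvability on long horizons \cite{An}, and Riccati equations are used in \cite{MWZZ} to bound the gradient of their decoupling fields. Our Lipschitz estimate follows that idea. Gradient blow-up alone does not separate the Perron envelopes, however, and for this we construct sub-solutions which bound the cost of every admissible hedge. In deterministic problems with a discontinuous cost, Barles and Perthame \cite{BP} describe the extremal viscosity solutions through semi-continuous envelopes of the cost and relaxed controls. Gaps between ordinary and relaxed controls under endpoint constraints are classical \cite{Wa}. We use both ideas, but our problems have no discontinuous cost and no constraint on $X$. Non-Borel values are familiar in dynamic programming with Borel data \cite{Bl,BeS}. We know of no earlier threshold or realization result for the stochastic Perron envelopes of a target problem.

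Section \ref{sec:setup} introduces the models and recalls what we need from \cite{BL}. Section \ref{sec:semi} constructs stochastic semi-solutions. The linear model is treated in Section \ref{sec:linear}, and arbitrary triples are realized in Section \ref{sec:triple}. Two technical proofs are in the Appendix. Theorems \ref{thm:linear} and \ref{thm:triple} are the main results.

\section{The Setup}\label{sec:setup}

Let $W$ be a $d$-dimensional Brownian motion and $N$ an independent Poisson process of rate one, and put $\tilde N(s)=N(s)-s$. Let $\mathbb F^t=(\mathcal F^t_s)$ be the completed filtration generated by their increments after time $t$. We write $\Tc_t$ and $\Tc_\tau$ for the sets of $\mathbb F^t$-stopping times with values in $[t,T]$ and $[\tau,T]$. Set $\D=[0,T]\times\R^d$. The class $C_b^\infty$ consists of the smooth functions that are bounded together with each of their derivatives.

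Fix $0\le n<d$. For $x\in\R^d$, the vector of the first $n$ coordinates is denoted by $\bar x$ and the last coordinate by $z$. The last coordinate of the process $X$ is $Z$, and $e_1,\dots,e_d$ is the standard basis.

The set $\Uc^t$ of admissible controls consists of the $\mathbb F^t$-predictable processes $\nu=(a,\alpha,\gamma)$ with values in $[-1,1]\times\R^d\times\R$ such that $\E\int_t^T|\alpha|^2ds<\infty$ and $\gamma$ is essentially bounded for $\P\otimes ds$. Starting from $(X(t),Y(t))=(x,y)$, the dynamics are
\begin{equation}\label{eq:sde}
\begin{aligned}
dX&=\mu(s,X,a)\,ds+\kappa(s)\big(\alpha_1\,ds+Z\,dW^1\big)e_d+\big(\Pi_s(X(s-))-X(s-)\big)\,dN,\\
dY&=\alpha^\top dW+\gamma\,d\tilde N,
\end{aligned}
\end{equation}
where $\Pi_s(x):=(\bar x,\chi(s))$. Thus a jump at time $s$ resets the last $d-n$ coordinates to $\chi(s)$. The value function is
\[
u(t,x):=\inf\{y:\ Y(T)\ge g(X(T))\text{ a.s. for some }\nu\in\Uc^t\}.
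\]

\begin{definition}[Reset Models]
We call this problem a \emph{reset model} if
\begin{enumerate}
\item $\kappa:[0,T]\to\R$ and $\chi:[0,T]\to\R^{d-n}$ are smooth, $\mu\in C_b^\infty(\D\times[-1,1];\R^d)$, and the first $n$ components of $\mu$ vanish;
\item for some $t_*\in[0,T[$, we have $\kappa(t)=0$ for $t<t_*$ and $\mu(t,\cdot,\cdot)=0$ for $t\ge t_*$;
\item $g$ is bounded and Lipschitz.
\end{enumerate}
The model is \emph{smooth} if $g\in C_b^\infty$.
\end{definition}

The linear model \eqref{eq:linear} is the case $d=1$, $n=0$, $t_*=0$, $\mu=0$, $\kappa=1$ and $\chi=0$.

\begin{remark}\label{rem:rep}
For predictable $\gamma$, we have $\E\int_t^T\one_{\{|\gamma|>K\}}dN=\E\int_t^T\one_{\{|\gamma|>K\}}ds$. Hence $\gamma$ is essentially bounded if and only if $Y$ has bounded jumps, which is the admissibility condition of \cite{BL}. By martingale representation, it follows that every bounded functional $F$ of the increments of $N$ on $[t,r]$ equals $Y(r)$ for $y=\E F$, $\alpha=0$ and an admissible $\gamma$. Note also that $Y$ is a square integrable martingale under every admissible control.
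\end{remark}

\subsection{The Hamilton-Jacobi-Bellman Equation}

For $(t,x)\in\D$, $p\in\R^d$, a $d\times d$ matrix $A$ and $\vp\in C(\D)$, let
\[
H(t,x,p,A,\vp):=\max_{|a|\le1}\{-\mu(t,x,a)^\top p\}-\kappa(t)^2\big(zp_d^2+\tfrac12z^2A_{dd}\big)-\vp(t,\Pi_t(x))+\vp(t,x).
\]
The HJB equation of a reset model is
\begin{equation}\label{eq:hjb}
-\partial_t\vp+H(t,x,D\vp,D^2\vp,\vp)=0\quad\text{on }[0,T[\,\times\R^d.
\end{equation}

\subsection{Stochastic Semi-Solutions}

The following classes are those of \cite[Definitions 2.2 and 2.3]{BL}.

\begin{definition}[Stochastic Semi-solutions]
Let $w\in C(\D)$ have polynomial growth in $x$, uniformly in $t$.
\begin{enumerate}
\item We write $w\in\bU^+$ if $w(T,\cdot)\ge g$ and the following holds. For all $(t,x,y)$, $\nu\in\Uc^t$ and $\tau\in\Tc_t$, there is $\tilde\nu\in\Uc^t$ such that, under $\nu\one_{[0,\tau[}+\tilde\nu\one_{[\tau,T]}$ and for every $\rho\in\Tc_\tau$,
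\[
Y(\rho)\ge w(\rho,X(\rho))\quad\text{a.s. on }\{Y(\tau)\ge w(\tau,X(\tau))\}.
\]
\item We write $w\in\bU^-$ if $w(T,\cdot)\le g$ and the following holds. For all $(t,x,y)$, $\nu\in\Uc^t$, $\tau\in\Tc_t$, $\rho\in\Tc_\tau$ and every non-null $B\in\mathcal F^t_\tau$ contained in $\{Y(\tau)<w(\tau,X(\tau))\}$,
\[
\P\big(Y(\rho)<w(\rho,X(\rho))\mid B\big)>0.
\]
\end{enumerate}
The Perron envelopes are $u^+:=\inf_{w\in\bU^+}w$ and $u^-:=\sup_{w\in\bU^-}w$.
\end{definition}

The constants $\sup g$ and $\inf g$ belong to $\bU^+$ and $\bU^-$, respectively. Taking $\tau=t$ and $\rho=T$ in the definition gives
\begin{equation}\label{eq:sandwich}
\inf g\le u^-\le u\le u^+\le\sup g.
\end{equation}
The function $u^-$ is LSC and $u^+$ is USC. All three functions are non-decreasing in $g$, and adding a constant to $g$ adds the same constant to each of them.

\begin{remark}\label{rem:use}
We will use three direct consequences of the definition. Let $\rho\in\Tc_t$.
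\begin{enumerate}
\item[(a)] If $w\in\bU^+$, then $w(t,x)\ge\E[w(\rho,X(\rho))]$ for some control. To see this, start the martingale $Y$ at $w(t,x)$.
\item[(b)] If $w\in\bU^-$ and $Y(T)\ge g(X(T))$ a.s., then $Y(\rho)\ge w(\rho,X(\rho))$ a.s.
\item[(c)] If $w\in\bU^-$ and $Y(\rho)\ge w(\rho,X(\rho))$ a.s., then $y\ge w(t,x)$.
\end{enumerate}
\end{remark}

Recall that a function $f$ is \emph{lower semianalytic} if every set $\{f<r\}$ is analytic.

\begin{proposition}\label{prop:hyp}
Every reset model satisfies Assumptions 2.1--2.4, 5.1 and 5.2 of \cite{BL}. In the notation of that paper, $H^*=H_*=H$, $\delta\equiv+\infty$ and $G\equiv-1$. Moreover, $u(t,\cdot)$ is lower semianalytic for each $t$.
\end{proposition}
\begin{proof}
See Appendix A.
\end{proof}

Thus the only hypothesis of \cite[Theorem 5.1]{BL} that can fail is comparison for \eqref{eq:hjb}. By \cite[Theorem 3.1]{BL}, $u^+$ is a viscosity sub-solution and $u^-$ is a viscosity super-solution of \eqref{eq:hjb}. The test functions there are functions in $C^{1,2}(\D)$ that touch globally on $[0,T[\,\times\R^d$. Of our main results, only the first part of Theorem \ref{thm:linear} relies on this.

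\section{Construction of Semi-Solutions}\label{sec:semi}

For a Borel function $a:[0,T]\to[-1,1]$, let $\Phi^a_t(x)$ be the value at time $t_*$ of the solution of $\dot x=\mu(s,x,a(s))$ that starts from $x$ at time $t\le t_*$. This map is Lipschitz in $(t,x)$, uniformly in $a$. Define
\begin{align*}
\Rc v(t,x)&:=e^{t-T}v(t,x)+\int_t^Te^{r-T}v(r,\Pi_r(x))\,dr,\\
\Lc\phi&:=\phi_t+\kappa(t)^2\big(e^{t-T}z\phi_z^2+\tfrac12z^2\phi_{zz}\big).
\end{align*}
The operator $\Rc$ averages over the time of the last jump, and $\Rc1=1$. We call $\phi\in C_b^\infty([t_*,T]\times\R^d)$ \emph{regular} if $\phi_z=0$ whenever $|z|$ exceeds some constant.

\begin{lemma}\label{lem:ver}
Consider a reset model, and let $\phi$ be regular.
\begin{enumerate}
\item Suppose that $\Lc\phi\le0$ and $\phi(T,\cdot)\ge g$, and fix a Borel function $a$. Set $v=\phi$ for $t\ge t_*$ and $v(t,x)=\phi(t_*,\Phi^a_t(x))$ for $t<t_*$. Then $\Rc v\in\bU^+$.
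\item Let $\psi\in C_b^\infty(\R^d)$ be independent of $z$. Suppose that $\Lc\phi\ge0$ on $\{\phi>0\}$ and $\psi+(\phi(T,\cdot)\vee0)\le g$. Set $v=\psi+(\phi\vee0)$ for $t\ge t_*$ and $v(t,x)=\inf_av(t_*,\Phi^a_t(x))$ for $t<t_*$. Then $\Rc v\in\bU^-$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases $v$ is bounded and Lipschitz. Hence $w:=\Rc v$ is bounded and continuous, and it satisfies the required terminal inequality. Let $\Xi$ be the continuous process obtained from $v(\cdot,X)$ by subtracting its jumps. The first $n$ coordinates of $X$ are constant, so $\Pi_r(X(s))=\Pi_r(x)$. Whenever $\Xi$ is a semimartingale, the product rule therefore gives
\begin{equation}\label{eq:dw}
dw(s,X(s))=e^{s-T}d\Xi+\hat\gamma\,d\tilde N,\qquad
\hat\gamma(s):=e^{s-T}\big(v(s,\Pi_s(x))-v(s,X(s-))\big).
\end{equation}
The process $\hat\gamma$ is bounded and predictable. After $t_*$, only $Z$ moves between jumps. On these intervals It\^o's formula reads
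\begin{equation}\label{eq:ito}
e^{s-T}d\phi(s,X(s))=\kappa Zp\,dW^1+\kappa p\,(\alpha_1-\kappa Zp)\,ds+e^{s-T}\Lc\phi\,ds,
\end{equation}
where $p(s):=e^{s-T}\phi_z(s,X(s-))$. We set $p=0$ before $t_*$.

\medskip\noindent\textbf{Step 1 (Super-solutions).} Given $\nu$ and $\tau$, let $\tilde\nu=\nu$ on $[0,\tau]$ and
\[
\tilde\nu(s)=\big(a(s),\ \kappa(s)Z(s-)p(s)e_1,\ \hat\gamma(s)\big)\quad\text{on }]\tau,T].
\]
Since $z\phi_z$ is bounded and Lipschitz, the feedback equation has a strong solution and $\tilde\nu\in\Uc^t$. After $\tau$, the process $\Xi$ is constant until $t_*$. By \eqref{eq:dw}, \eqref{eq:ito} and $\Lc\phi\le0$, the process $Y-w(\cdot,X)$ is non-decreasing on $[\tau,T]$. Hence $w\in\bU^+$.

\medskip\noindent\textbf{Step 2 (Sub-solutions).} Let $\nu\in\Uc^t$ be arbitrary. Before $t_*$, each path of $X$ solves the controlled differential equation between jumps, so $\Xi$ is non-decreasing by the definition of $v$. After $t_*$, apply Tanaka's formula to $\phi\vee0$ between jumps and use \eqref{eq:ito}. With $\hat p:=p\one_{\{\phi(s,X(s-))>0\}}$ and $\Gamma:=Y-w(\cdot,X)$, we obtain
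\[
d\Gamma=(\alpha-\kappa Z\hat pe_1)^\top(dW-\kappa\hat pe_1\,ds)+(\gamma-\hat\gamma)\,d\tilde N-dK,
\]
where $K$ is non-decreasing.

Both $\hat p$ and $Z\hat p$ are bounded. Let $Q\sim\P$ have as density the stochastic exponential of $\int\kappa\hat p\,dW^1$. Under $Q$, the process $W-\int\kappa\hat pe_1ds$ is a Brownian motion and $\tilde N$ is still a martingale. The density is in $L^2(\P)$, so $\sup|Y|$ and $(\int|\alpha|^2ds)^{1/2}$ are $Q$-integrable. By the Burkholder--Davis--Gundy inequality, both stochastic integrals are $Q$-martingales. For $\tau$, $\rho$ and $B$ as in the definition of $\bU^-$, it follows that
\[
\E^Q[\one_B\Gamma(\rho)]\le\E^Q[\one_B\Gamma(\tau)]<0.
\]
Thus $B\cap\{\Gamma(\rho)<0\}$ is non-null, and $w\in\bU^-$.
\end{proof}

\begin{corollary}\label{cor:terminal}
In every reset model, $u^-(T,\cdot)=u^+(T,\cdot)=g$.
\end{corollary}

\begin{proof}
We may assume that $g\ge0$. Fix $x_0$ and $\eps>0$. Choose smooth functions $0\le g_1\le g\le g_2$, constant outside a compact set, with $g_2(x_0)-g_1(x_0)\le\eps$. For large $C$, the first part of Lemma \ref{lem:ver} applies to $g_2+C(T-t)$, and the second applies to $g_1-C(T-t)$ with $\psi=0$. Hence $g_1\le u^-(T,\cdot)\le u^+(T,\cdot)\le g_2$. Evaluate at $x_0$ and let $\eps\to0$.
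\end{proof}

The next lemma creates a discontinuity from a smooth payoff. The reason behind it is that the term $z\phi_z^2$ does not degenerate at $z=0$ when it is written in the variable $\sqrt z$.

\begin{lemma}\label{lem:cliff}
Let $\theta:[0,T]\to\,]0,1]$ be smooth and suppose that $L\int_0^T\theta\,dt>1$. Then there exist
\begin{itemize}
\item a non-decreasing $L$-Lipschitz function $g_0\in C_b^\infty(\R)$ which vanishes on $]-\infty,0]$,
\item a function $V\in C([0,T]\times[0,\infty[)$ with $V(0,0)>0$,
\item functions $\phi_j\in C_b^\infty([0,T]\times\R)$, $j\ge1$, each equal to a negative constant for $z$ outside a compact subset of $]0,\infty[$,
\end{itemize}
such that $\phi_j\vee0\to V\vee0$ locally uniformly on $[0,T]\times\,]0,\infty[$, $\phi_j(T,\cdot)\le g_0$ and
\[
\partial_t\phi_j+\theta(t)z(\partial_z\phi_j)^2+\tfrac12z^2\partial_{zz}\phi_j\ge0\quad\text{on }\{\phi_j>0\}.
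\]
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\section{The Threshold in the Linear Model}\label{sec:linear}

For the model \eqref{eq:linear}, equation \eqref{eq:hjb} becomes
\begin{equation}\label{eq:hjblin}
-\vp_t-x\vp_x^2-\tfrac12x^2\vp_{xx}-\vp(t,0)+\vp(t,x)=0.
\end{equation}

\begin{theorem}\label{thm:linear}
Let $L,T>0$ and consider the model \eqref{eq:linear}.
\begin{enumerate}
\item If $L(1-e^{-T})\le1$, then $u^-=u=u^+$ on $\D$ for every bounded $L$-Lipschitz payoff $g$.
\item If $L(1-e^{-T})>1$, there are a non-decreasing $L$-Lipschitz payoff $g\in C_b^\infty(\R)$ and $t_0\in\,]0,T[$ such that
\[
u^-(t,x)=u(t,x)=0<u^+(t,x)\quad\text{for all }t<t_0\text{ and }x\le0.
\]
For these $t$, the function $u(t,\cdot)$ is discontinuous at $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1 (A local form of the viscosity inequalities).} Suppose that a test function touches $u^+$ locally from above at $(t,x)$, where $0<t<T$. Since $u^+$ is bounded and USC, the test function can be changed away from $(t,x)$ so that it touches globally. If $x\ne0$, we can also make its value at $(t,0)$ arbitrarily close to $u^+(t,0)$. The same applies to $u^-$ from below. Therefore,
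\begin{align}
b+xp^2+\tfrac12x^2A+u^+(t,0)-u^+(t,x)&\ge0\quad\text{for }(b,p,A)\in\overline{\mathcal P}^{2,+}u^+(t,x),\label{eq:sub}\\
b+xp^2+\tfrac12x^2A+u^-(t,0)-u^-(t,x)&\le0\quad\text{for }(b,p,A)\in\overline{\mathcal P}^{2,-}u^-(t,x).\label{eq:super}
\end{align}
Here $\overline{\mathcal P}^{2,\pm}$ are the closed parabolic semijets of \cite[Section 8]{CIL}. The inequalities pass to the closures by the semi-continuity of $u^\pm(\cdot,0)$.

\medskip\noindent\textbf{Step 2 (Below the threshold).} Assume that $L(1-e^{-T})<1$. The function
\[
k(t):=\frac{Le^{t-T}}{1-L(1-e^{t-T})}
\]
is positive and smooth on $[0,T]$, with $k'+k^2-k=0$ and $k(T)=L$. We claim that
\begin{equation}\label{eq:lip}
u^+(t,x)-u^-(t,x')\le k(t)|x-x'|\quad\text{for }0<t\le T.
\end{equation}
For $\eps,\eta\in\,]0,1]$, let $m(r)=\sqrt{r^2+\eps^2}$, $l(x)=\log(1+x^2)$ and
\[
\Delta(t,x,x'):=u^+(t,x)-u^-(t,x')-k(t)m(x-x')-\eps l(x)-\eta/t.
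\]
Suppose that $\sup\Delta>0$. The supremum is attained at some $(t,x,x')$, and $t<T$ by Corollary \ref{cor:terminal}. Below, $C$ denotes constants that depend only on $\max k$. We use that $|m'|\le1$, that $r^2m''(r)\le\eps$, and that $l'$, $xl'$ and $x^2l''$ are bounded.

Apply the parabolic theorem on sums \cite[Theorem 8.3]{CIL}, with time reversed. Its one-sided bounds on the time derivatives follow from \eqref{eq:sub} and \eqref{eq:super}. With $p=k(t)m'(x-x')$, it gives
\[
(b,p+\eps l'(x),A)\in\overline{\mathcal P}^{2,+}u^+(t,x),\qquad(b',p,A')\in\overline{\mathcal P}^{2,-}u^-(t,x')
\]
such that $b-b'=k'(t)m(x-x')-\eta/t^2$. Taking its matrix parameter small and evaluating its matrix inequality on the vector $(x,x')$, we also get
\[
x^2A-(x')^2A'\le k(t)m''(x-x')(x-x')^2+\eps x^2l''(x)+\eps\le C\eps.
\]
The first order terms satisfy
\[
x(p+\eps l'(x))^2-x'p^2\le k(t)^2m(x-x')+C\eps.
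\]
Finally, $\Delta(t,0,0)\le\Delta(t,x,x')$ implies
\[
u^+(t,0)-u^-(t,0)-u^+(t,x)+u^-(t,x')\le k(t)\eps-k(t)m(x-x').
\]
Subtracting \eqref{eq:super} from \eqref{eq:sub} now yields
\[
\eta/T^2\le(k'+k^2-k)(t)\,m(x-x')+C\eps=C\eps.
\]
This is impossible when $\eps$ is small compared with $\eta$. Hence $\Delta\le0$ for such $\eps$. Letting $\eps\to0$ and then $\eta\to0$ proves \eqref{eq:lip}. By \eqref{eq:sandwich}, $u^-=u=u^+$ for $t>0$.

To include $t=0$, choose $T'>T$ with $L(1-e^{-T'})<1$. The model is time-homogeneous, so a stochastic semi-solution for the horizon $T'$, restricted to $[T'-T,T']$ and shifted in time, is one for the horizon $T$. The result for $T'$ thus gives equality on all of $\D$.

\medskip\noindent\textbf{Step 3 (At the threshold).} If $L(1-e^{-T})=1$, Step 2 applies to $(1-\eps)g$. Replacing $g$ by this payoff changes each envelope by at most $\eps\|g\|_\infty$. Hence $u^+-u^-\le2\eps\|g\|_\infty$ for every $\eps\in\,]0,1[$, which completes the first part.

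\medskip\noindent\textbf{Step 4 (Above the threshold).} Apply Lemma \ref{lem:cliff} with $\theta(t)=e^{t-T}$, and take $g=g_0$. If $x\le0$, the zero control keeps $X$ non-positive. With \eqref{eq:sandwich}, this gives $u^-(t,x)=u(t,x)=0$.

By Lemma \ref{lem:ver}, $\Rc(\phi_j\vee0)\in\bU^-$. Letting $j\to\infty$, we get
\[
u(t,x)\ge e^{t-T}(V(t,x)\vee0)\quad\text{for }x>0.
\]
Choose $t_0\in\,]0,T[$ with $V(\cdot,0)>0$ on $[0,t_0]$. Then $u(t,\cdot)$ is discontinuous at $0$ for $t<t_0$.

Every $w\in\bU^+$ is continuous and dominates $u$. Hence $w\ge0$, and $w(r,0)\ge e^{r-T}V(r,0)$ for all $r$. Let $\rho$ be the first jump time after $t$, capped at $T$. Whatever the control, that jump sends $X$ to $0$. By Remark \ref{rem:use}(a), for $t<t_0$ and all $x$,
\[
w(t,x)\ge\int_t^{t_0}e^{t-r}w(r,0)\,dr\ge e^{t-T}\int_t^{t_0}V(r,0)\,dr>0.
\]
The last bound does not depend on $w$, so it holds for $u^+$.
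\end{proof}

\begin{remark}
For every $T>0$, the second part applies with $L$ large. By Corollary \ref{cor:terminal}, comparison for \eqref{eq:hjblin} therefore fails on every horizon, even among bounded functions with the same smooth terminal value. In particular, the first part is not a special case of \cite[Theorem 5.1]{BL}.
\end{remark}

\section{Prescribing the Envelopes and the Value Function}\label{sec:triple}

In the linear model, the upper envelope misses the value on an open set. We now show that both envelopes can miss it, by arbitrary amounts.

\begin{theorem}\label{thm:triple}
Let $n\ge0$ and let $f_-,f,f_+:\R^n\to\R$ be bounded. The following are equivalent.
\begin{enumerate}
\item $f_-$ is LSC, $f$ is lower semianalytic, $f_+$ is USC and $f_-\le f\le f_+$.
\item There is a smooth reset model with $d=n+4$ and $T=8$ such that
\[
u^-(t,x)=f_-(\bar x),\quad u(t,x)=f(\bar x),\quad u^+(t,x)=f_+(\bar x)\qquad\text{for all }(t,x)\in[0,1]\times\R^d.
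\]
\end{enumerate}
\end{theorem}

The second statement implies the first by \eqref{eq:sandwich}, the semi-continuity of $u^\pm$ and Proposition \ref{prop:hyp}. We now construct the model for the converse. Since a constant may be added to $g$, it suffices to treat triples with values in $[1/4,1/2]$ and to realize $(\Lambda f_-,\Lambda f,\Lambda f_+)$ for an arbitrary $\Lambda>0$.

Write $x=(\bar x,\zeta,c,\xi,z)$. The coordinate $\zeta$ switches the payoff on or off. The controller chooses a payment $\xi$ together with a label $c$, and $z$ records whether this choice passes a test.

\subsection{The Drift}

Enumerate the rationals as $c_1,c_2,\dots$, and let $I_j=[2^{-j},2^{1-j}]$. Define $\Upsilon:[0,1]\times\R\to\R$ by $\Upsilon(0,c)=0$ and, for $r\in I_j$,
\[
\Upsilon(r,c):=\begin{cases}\operatorname{dist}\big(r,\ \partial I_j\cup(c-c_j)\mathbb Z\big),&c\ne c_j,\\0,&c=c_j.\end{cases}
\]
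On $I_j$ we have $0\le\Upsilon\le\min\{2^{-j},|c-c_j|\}$, and $\Upsilon$ vanishes on $\partial I_j$. Hence $\Upsilon$ is continuous. Each $\Upsilon(\cdot,c)$ is $1$-Lipschitz and vanishes at $0$ and $1$. Moreover,
\begin{equation}\label{eq:zigzag}
|\partial_r\Upsilon(\cdot,c)|=1\text{ a.e.}\quad\Longleftrightarrow\quad c\text{ is irrational}.
\end{equation}

The epigraph
\[
\{(\bar x,\xi):\xi\ge f(\bar x)\}=\bigcap_{j\ge1}\bigcup_{q\in\mathbb Q}\{f<q\}\times\,]q-1/j,\infty[
\]
is analytic. Every analytic set is the projection of a closed subset of a product with $\mathbb N^{\mathbb N}$ \cite[Section 14]{Ke}, and $\mathbb N^{\mathbb N}$ is homeomorphic to $\mathbb I:=[0,1]\setminus\mathbb Q$. Thus the epigraph is the projection along $c$ of a relatively closed set $F_0\subset\R^n\times\mathbb I\times\R$. Define the closed set
\[
F:=\operatorname{cl}(F_0)\cup\{(\bar x,0,\xi):\xi\ge f_-(\bar x)\}\subset\R^{n+2}.
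\]
The points of $F$ with irrational $c$ are exactly those of $F_0$. Since $f_-$ is LSC and $f_-\le f$, every point of $F$ satisfies $\xi\ge f_-(\bar x)$.

Every closed subset of a Euclidean space is the zero set of a $[0,1]$-valued $C_b^\infty$ function: add up, with sufficiently small weights, bump functions on countably many balls whose union is the complement. Choose such functions $\pi_1(r,c,\xi)$, $\pi_2(\bar x,c,\xi)$ and $\pi_3(\bar x,\xi)$ with
\[
\{\pi_1=0\}=\operatorname{graph}\Upsilon,\qquad\{\pi_2=0\}=F,\qquad\{\pi_3=0\}=\{\xi\le f_+(\bar x)\}.
\]
The last set is closed because $f_+$ is USC.

Let $\kappa_0\in C^\infty(\R)$ be positive on $]0,1[$ and zero elsewhere, with $\int\kappa_0^2=1$. Put $\varrho_i(t)=\kappa_0(t-i)^2$ and $r_i(t)=\int_0^t\varrho_i$. We take $t_*=7$, $\kappa(t)=\kappa_0(t-7)$ and
\begin{equation}\label{eq:drift}
\begin{gathered}
\mu_\zeta=\varrho_1a,\qquad\mu_c=\varrho_3a,\qquad\mu_\xi=(\varrho_4+\varrho_5)a,\\
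\mu_z=\varrho_4\big(1-a^2+\pi_1(r_4(t),c,\xi)\big)+\varrho_6\big(\pi_2(\bar x,c,\xi)-\pi_3(\bar x,\xi)\big).
\end{gathered}
\end{equation}
Let $S(\bar x)$ be the set of points $(c,\xi,z)$ that the equation $\dot x=\mu(s,x,a(s))$ can reach at time $7$ from $(c,\xi,z)=0$ at time $3$. It is contained in $[-1,1]\times[-2,2]\times[-1,3]$.

\begin{lemma}\label{lem:reach}
For every $\bar x$, the set $S(\bar x)$ has the following properties.
\begin{enumerate}
\item Its points with $z\le0$ satisfy $\xi\ge f(\bar x)$. It contains a point with $z\le0$ and $\xi=f(\bar x)$.
\item Its points with $z<0$ satisfy $\xi>f_+(\bar x)$. For each $\ell\in\,]f_+(\bar x),1]$, it contains a point with $z<0$ and $\xi=\ell$.
\item For each $\ell<f_-(\bar x)$, there is $z_\ell>0$ such that its points with $\xi\le\ell$ satisfy $z\ge z_\ell$. Its closure contains $(0,f_-(\bar x),0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
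On $[3,4]$ the control selects any $c\in[-1,1]$, which then stays fixed. On $[4,5]$, in the clock $r=r_4(t)$, we have $d\xi/dr=a$, and $z$ increases by
\[
J:=\int_0^1\big(1-a^2+\pi_1(r,c,\xi)\big)\,dr\ge0.
\]
Here $J=0$ if and only if $|a|=1$ a.e.\ and $\xi=\Upsilon(\cdot,c)$. By \eqref{eq:zigzag}, this is possible exactly when $c$ is irrational, and then $\xi=0$ at time $5$. On $[5,6]$ the control moves $\xi$ by any amount in $[-1,1]$. At time $7$,
\[
z=J+\pi_2(\bar x,c,\xi)-\pi_3(\bar x,\xi).
\]

If $z<0$, then $\pi_3>0$, so $\xi>f_+(\bar x)$. If $z\le0$, then either $\pi_3>0$ or $J=\pi_2=0$. In the second case $c$ is irrational and $(\bar x,c,\xi)\in F_0$. In both cases $\xi\ge f(\bar x)$.

Conversely, let $\ell\in[f(\bar x),1]$ and pick $c\in\mathbb I$ with $(\bar x,c,\ell)\in F_0$. Taking $J=0$, we reach $(c,\ell,-\pi_3(\bar x,\ell))$. This proves the first two statements.

Let $\ell<f_-(\bar x)$. On the compact set $\{|c|\le1,\ -2\le\xi\le\ell\}$ we have $\pi_3=0$ and $\pi_2>0$, which gives $z_\ell$. Finally, select $c=0$, let $\xi$ follow $\Upsilon(\cdot,c')$ for an irrational $c'$, and then move $\xi$ to $f_-(\bar x)$. At the end $\pi_2=\pi_3=0$, so
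\[
z=\int_0^1\pi_1\big(r,0,\Upsilon(r,c')\big)\,dr\longrightarrow0\quad\text{as }c'\to0.\qedhere
\]
\end{proof}

\subsection{The Jumps and the Payoff}

Take $\chi=(\chi_1,0,0,0)$, where $\chi_1$ is smooth, equals $2$ outside $]2,3[$ and satisfies $\chi_1(5/2)=0$. Choose $h,\bar h\in C_c^\infty(]-1,1[)$ with $h\ge0$, $0\le\bar h\le1$, $\bar h=1$ on the support of $h$, and
\begin{equation}\label{eq:norm}
\int_2^3e^{r-8}h(\chi_1(r))\,dr=\Lambda.
\end{equation}
Let $\iota\in C_b^\infty(\R;[0,1])$ be non-decreasing, with $\iota(\xi)=\xi$ on $[1/4,3/4]$.

Take $g_0$, $V$ and $\phi_j$ from Lemma \ref{lem:cliff}, applied with horizon $1$, $\theta\equiv1/3$ and $L=4$. Since $V$ is continuous and $V(0,0)>0$, we can fix $M>0$ such that
\begin{equation}\label{eq:M}
MV(0,z/M)\ge\|h\|_\infty+1\quad\text{for }0\le z\le3.
\end{equation}
Put $g_M(z)=Mg_0(z/M)$ and
\[
g(x):=h(\zeta)\iota(\xi)+\bar h(\zeta)g_M(z).
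\]
This defines a smooth reset model. The payoff is non-negative and vanishes when $|\zeta|\ge1$.

\begin{proof}[Proof of Theorem \ref{thm:triple}]
Fix $(t,x)\in[0,1]\times\R^d$. We write $f$ and $f_\pm$ for the values at $\bar x$.

\medskip\noindent\textbf{Step 1 (The last jump).} Let $\sigma$ be the last jump time in $]t,7]$, with $\sigma=t$ if there is none, and let $\Omega_0=\{2<\sigma<3\}$. On $]t,7]$, the variable $\sigma$ has density $e^{r-7}$. By \eqref{eq:norm},
\begin{equation}\label{eq:mean}
\E\big[e^{-1}h(\chi_1(\sigma))\one_{\Omega_0}\big]=\Lambda.
\end{equation}
The drift vanishes on $[2,3]$, and $\mu_\zeta$ vanishes after time $2$. Hence, for every admissible control,
\begin{equation}\label{eq:onOmega}
X(7)\in\{\bar x\}\times\{\chi_1(\sigma)\}\times S(\bar x)\quad\text{on }\Omega_0.
\end{equation}

Given $P\in S(\bar x)$, let $a^P$ be a deterministic control with the following two properties. On $[1,2]$ it equals $1$ if the initial value of $\zeta$ is non-negative, and $-1$ otherwise. On $[3,7]$ it steers $(c,\xi,z)$ from $0$ to $P$. Under $a^P$,
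\begin{equation}\label{eq:aP}
X(7)=(\bar x,\chi_1(\sigma),P)\ \text{ on }\Omega_0,\qquad|\zeta(7)|\ge1\ \text{ off }\Omega_0.
\end{equation}
Indeed, if there is no jump, then $|\zeta|$ increases by $1$. A last jump outside $]2,3[$ sets $\zeta=2$, after which $\zeta$ moves by at most $1$.

\medskip\noindent\textbf{Step 2 (Bounds at time $7$).} Suppose that the state $x'$ at time $7$ has $z\le0$ or $|\zeta|\ge1$, and use $\alpha=0$. A jump in $]7,8]$ makes the payoff zero. Without such a jump, $Z$ keeps its sign. Thus
\begin{equation}\label{eq:payoff}
g(X(8))=h(\zeta)\iota(\xi)\one_{\{N(8)=N(7)\}}.
\end{equation}
By Remark \ref{rem:rep},
\begin{equation}\label{eq:upper7}
u(7,x')\le e^{-1}h(\zeta)\iota(\xi)\quad\text{if }z\le0\text{ or }|\zeta|\ge1.
\end{equation}

For a lower bound, define the regular functions
\[
\tilde\phi_j(s,x'):=M\phi_j\big(r_7(s),z/M\big)-(1-\bar h(\zeta))\|g_M\|_\infty,\qquad s\in[7,8].
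\]
Where $\tilde\phi_j>0$, we have $\phi_j>0$ and $z>0$. Since $r_7'=\kappa^2$ and $e^{s-8}\ge1/3$, Lemma \ref{lem:cliff} gives $\Lc\tilde\phi_j\ge0$ there. Also,
\[
\tilde\phi_j(8,\cdot)\le g_M-(1-\bar h)\|g_M\|_\infty\le\bar hg_M.
\]
The second part of Lemma \ref{lem:ver}, with $\psi=h(\zeta)\iota(\xi)$, therefore yields functions $v_j\ge0$ with $w_j:=\Rc v_j\in\bU^-$. They satisfy
\begin{equation}\label{eq:vj}
v_j(7,x')=h(\zeta)\iota(\xi)+\big(M\phi_j(0,z/M)\vee0\big)\quad\text{if }h(\zeta)>0.
\end{equation}
Since $w_j(7,\cdot)\ge e^{-1}v_j(7,\cdot)$, it follows from \eqref{eq:M} that
\begin{equation}\label{eq:lower7}
u(7,x')\ge\sup_jw_j(7,x')\ge\Psi(x'):=e^{-1}h(\zeta)\max\{\iota(\xi),\one_{\{0<z\le3\}}\}.
\end{equation}

\medskip\noindent\textbf{Step 3 (The value function).} Suppose that a control reaches the target from $(t,x,y)$. Remark \ref{rem:use}(b), applied to each $w_j$, gives $Y(7)\ge\Psi(X(7))$ a.s. By the first statement of Lemma \ref{lem:reach}, the maximum in \eqref{eq:lower7} is at least $f$ on $S(\bar x)$. Hence \eqref{eq:mean} and \eqref{eq:onOmega} give $y=\E Y(7)\ge\Lambda f$.

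Conversely, take $P\in S(\bar x)$ with $\xi=f$ and $z\le0$, and use $a^P$ and $\alpha=0$. By \eqref{eq:aP} and \eqref{eq:payoff},
\[
g(X(8))=f\,h(\chi_1(\sigma))\one_{\Omega_0}\one_{\{N(8)=N(7)\}}.
\]
This is a bounded functional of $N$ with mean $\Lambda f$. By Remark \ref{rem:rep}, it can be replicated from $y=\Lambda f$, and the choice of $\gamma$ does not affect $X$. Thus $u(t,x)=\Lambda f$.

\medskip\noindent\textbf{Step 4 (The upper envelope).} Let $w\in\bU^+$. It is continuous and dominates $u$, so \eqref{eq:lower7} extends to $z=0$:
\[
w(7,x')\ge e^{-1}h(\zeta)\max\{\iota(\xi),\one_{\{0\le z\le3\}}\}.
\]
By the second statement of Lemma \ref{lem:reach}, this maximum is at least $f_+$ on $S(\bar x)$. Remark \ref{rem:use}(a), \eqref{eq:mean} and \eqref{eq:onOmega} give $w(t,x)\ge\Lambda f_+$. Hence $u^+(t,x)\ge\Lambda f_+$.

For the reverse inequality, fix $\ell\in\,]f_+,3/4]$ and $P=(c_*,\ell,z_*)\in S(\bar x)$ with $z_*<0$. Let $\vartheta:\R\to[0,1]$ be smooth, equal to $1$ on $]-\infty,-2]$ and to $0$ on $[-1,\infty[$. For $\eps\in\,]0,1]$, set
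\[
\vartheta_\eps(z):=\vartheta(\eps\log(-z))\ \text{ for }z<0,\qquad\vartheta_\eps(z):=1\ \text{ for }z\ge0.
\]
This function is smooth and vanishes for $z\le-e^{-1/\eps}$. Its derivative has compact support in $]-\infty,0[$, and $|z^2\vartheta_\eps''|\le\eps(\|\vartheta'\|_\infty+\|\vartheta''\|_\infty)$. Consider the regular function
\[
\phi(s,x'):=h(\zeta)\iota(\xi)+\bar h(\zeta)\|g_M\|_\infty\vartheta_\eps(z)+C\eps(8-s).
\]
We have $\phi(8,\cdot)\ge g$ and $z\phi_z^2\le0$. Hence $\Lc\phi\le0$ for a constant $C$ that does not depend on $\eps$.

Let $v$ be given by the first part of Lemma \ref{lem:ver} with $a=a^P$, and take $\eps$ so small that $\vartheta_\eps(z_*)=0$. The argument for \eqref{eq:aP} shows that $v(t,x)=C\eps$ and
\[
v(r,\Pi_r(x))\le\ell\,h(\chi_1(r))\one_{\{2<r<3\}}+C\eps\quad\text{for }t\le r\le8.
\]
Therefore $u^+(t,x)\le\Rc v(t,x)\le\Lambda\ell+C\eps$. Let $\eps\to0$ and then $\ell\downarrow f_+$.

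\medskip\noindent\textbf{Step 5 (The lower envelope).} Fix $\ell<f_-$, and let $z_\ell$ be as in the third statement of Lemma \ref{lem:reach}. By \eqref{eq:M} and locally uniform convergence, there is $j$ with $M\phi_j(0,z/M)\ge\|h\|_\infty$ for $z_\ell\le z\le3$. Each point of $S(\bar x)$ has $\xi>\ell$ or $z\ge z_\ell$. Hence \eqref{eq:vj} gives
\[
v_j(r,\Pi_r(x))=\inf_{P\in S(\bar x)}v_j\big(7,(\bar x,\chi_1(r),P)\big)\ge h(\chi_1(r))\iota(\ell)\quad\text{for }2<r<3.
\]
By \eqref{eq:norm}, $u^-(t,x)\ge\Rc v_j(t,x)\ge\Lambda\iota(\ell)$. Letting $\ell\uparrow f_-$, we obtain $u^-(t,x)\ge\Lambda f_-$.

Conversely, let $w\in\bU^-$ and $P\in S(\bar x)$. Under $a^P$, the variable $w(7,X(7))\vee0$ is a bounded functional of $N$. It vanishes off $\Omega_0$ by \eqref{eq:aP}, \eqref{eq:upper7} and $w\le u$. Replicating it and using Remark \ref{rem:use}(c), we get
\[
w(t,x)\le\E\Big[\big(w(7,(\bar x,\chi_1(\sigma),P))\vee0\big)\one_{\Omega_0}\Big].
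\]
By the continuity of $w$ and dominated convergence, this inequality extends to the closure of $S(\bar x)$. Take $P=(0,f_-,0)$, as Lemma \ref{lem:reach} allows. Then \eqref{eq:upper7} and \eqref{eq:mean} give $w(t,x)\le\Lambda f_-$. Thus $u^-(t,x)=\Lambda f_-$.
\end{proof}

\begin{corollary}
There is a smooth reset model with $d=4$ in which $u^-=0$, $u=1$ and $u^+=2$ on $[0,1]\times\R^4$. There is also one with $d=5$ in which $u(t,\cdot)$ is not Borel measurable for any $t\in[0,1]$.
\end{corollary}

\begin{proof}
For the first claim, take $n=0$ in Theorem \ref{thm:triple}. For the second, take $n=1$, $f_-=0$, $f_+=1$ and $f=1-\one_A$, where $A\subset\R$ is analytic and not Borel \cite[Section 14]{Ke}.
\end{proof}

\section{Conclusions}

The comparison hypothesis in the verification theorem of \cite{BL} cannot be dropped, even for smooth data and a continuous Hamiltonian. In the linear model, its conclusion holds for all bounded $L$-Lipschitz payoffs precisely when $L(1-e^{-T})\le1$. With four additional state variables, the two envelopes and the value function can be any bounded ordered triple with the necessary regularity.

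All our examples use a degenerate volatility and a non-injective jump. The gap between $u^-$ and $u$ also uses the non-convex set of velocities in \eqref{eq:drift}. We have not determined which triples remain possible with invertible jumps or with convex velocities.

\section*{Appendix A}

\begin{proof}[Proof of Proposition \ref{prop:hyp}]
We use the notation of \cite{BL}. Take $I=1$, let the mark space be a single point of unit mass, and let $U_1=[-1,1]\times\R^d$, with $\gamma$ as the jump control. The coefficients are
\[
\mu_X=\mu+\kappa\alpha_1e_d,\quad\sigma_X=\kappa ze_de_1^\top,\quad\beta=\Pi_t(x)-x,\quad\mu_Y=-\gamma,\quad\sigma_Y=\alpha,\quad b=\gamma.
\]
Assumption 2.1, on the point process, and Assumption 2.2, on Lipschitz continuity and linear growth, clearly hold. Assumption 2.3 asks that $\bU^\pm$ be non-empty, and we have seen that they contain constants.

The set $\mathcal N_{\eps,\eta}(t,x,y,p,\vp)$ consists of the controls with
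\[
|\alpha-\kappa(t)zp_de_1|\le\eps,\qquad\gamma\ge\eta+\vp(t,\Pi_t(x))-\vp(t,x).
\]
Assumption 2.4 asks for a locally Lipschitz local selection of $\mathcal N_{0,\eta}$ that passes within a given distance $\eps'>0$ of a given element $(a^0,\alpha^0,\gamma^0)$. Since $\vp$ is continuous, $(a^0,\kappa(t)zp_de_1,\gamma^0+\eps')$ is such a selection.

The operator $H_{\eps,\eta}$ is the supremum of $\mu_Y-\mu_X^\top p-\frac12\operatorname{Tr}[\sigma_X\sigma_X^\top A]$ over $\mathcal N_{\eps,\eta}$. It equals
\[
H(t,x,p,A,\vp)+\eps|\kappa(t)p_d|-\eta.
\]
This is finite and jointly continuous, with locally uniform convergence in $\vp$. Hence both relaxed semi-limits equal $H$, and Assumption 5.1 holds with $G\equiv-1$.

Since $\alpha$ and $\gamma$ range over $\R^d$ and $\R$, the set $\mathbf N$ is all of $\R^d\times\R$. Thus $\delta\equiv+\infty$, as in \cite[Section 6]{BL}. Assumption 5.2 then reduces to comparison for the equation $\max\{\vp-g,-1\}=0$. A USC sub-solution $v$ satisfies $v\le g$ wherever it can be touched from above. Maximizing $v-j|\cdot-x|^2$ near $x$ gives such points $x_j\to x$ with $v(x_j)\ge v(x)$. By the continuity of $g$, we get $v\le g$ everywhere. In the same way, every LSC super-solution dominates $g$.

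Finally, $\Uc^t$ is a countable union of closed subsets of the separable Hilbert space of predictable square integrable processes. By the standard $L^2$ estimates for \eqref{eq:sde}, the map
\[
(x,y,\nu)\mapsto\E\big[(g(X(T))-Y(T))\vee0\big]
\]
is continuous. The set $\{u(t,\cdot)<r\}$ is the projection of the Borel set on which this map vanishes and $y<r$. It is therefore analytic.
\end{proof}

\section*{Appendix B}

\begin{proof}[Proof of Lemma \ref{lem:cliff}]
Write $\Lc_\theta\phi=\phi_t+\theta z\phi_z^2+\frac12z^2\phi_{zz}$.

\medskip\noindent\textbf{Step 1 (An explicit strict sub-solution).} Let $\Theta(t)=\int_t^T\theta\,dr$ and $L_0=1/\Theta(0)<L$. Fix $L_1\in\,]L_0,L[$ and set
\[
D:=\sup_{z\ge0}\big(e^{T/8}L_0\sqrt z-(L_1-L_0)z\big)<\infty.
\]
For $\ell\in\,]0,L_0[$, define
\[
q_2(t)=\frac{\ell}{1-\ell\Theta(t)},\qquad q_1(t)=e^{t/8}q_2(t),\qquad q_0(t)=-D-1+\int_t^T\big(\tfrac14\theta q_1^2-1\big)\,dr.
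\]
Then $q_2'=-\theta q_2^2$ and $q_1'=q_1/8-\theta q_1q_2$. In particular,
\[
\int_0^T\theta q_1^2\,dt\ge\int_0^T\theta q_2^2\,dt=q_2(0)-\ell\longrightarrow\infty\quad\text{as }\ell\uparrow L_0.
\]
Fix $\ell$ such that $q_0(0)>0$, and let $P(t,z)=q_0+q_1\sqrt z+q_2z$. For $z>0$,
\[
\Lc_\theta P=\big(q_0'+\tfrac14\theta q_1^2\big)+\big(q_1'+\theta q_1q_2-\tfrac18q_1\big)\sqrt z+\big(q_2'+\theta q_2^2\big)z=1.
\]
By the choice of $D$, we also have $P(T,z)\le L_1z-1$.

\medskip\noindent\textbf{Step 2 (Barriers at zero and at infinity).} Let $C=\max_{[0,T]}(2q_1+4q_2+4)$ and $\eta(t)=e^{-(C+1)t}/(2C)$. For $0<\eps\le\min\{1,L-L_1\}$, put
\[
V:=P-\eta(t)z^2,\qquad V_\eps:=V+\eps\log z.
\]
Then $V(0,0)=q_0(0)>0$. Moreover, $V_\eps\to-\infty$ as $z\downarrow0$ and as $z\to\infty$, uniformly in $t$. Since $P_z\ge0$,
\begin{align*}
z(\partial_zV_\eps)^2&\ge z(P_z+\eps/z)^2-4\eta z^2(P_z+\eps/z)\\
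&\ge zP_z^2-\eta\big(2q_1z^{3/2}+4q_2z^2+4z\big)\ge zP_z^2-C\eta(1+z^2).
\end{align*}
Using $\theta\le1$, we conclude that
\[
\Lc_\theta V_\eps\ge1+(C+1)\eta z^2-C\eta(1+z^2)-\eta z^2-\tfrac\eps2=1-C\eta-\tfrac\eps2\ge0.
\]

\medskip\noindent\textbf{Step 3 (The payoff and the truncation).} Since $\log z\le z$,
\[
V_\eps(T,z)\le Lz-1-\eta(T)z^2\le\min\{Lz-1,D'\},\qquad D':=\frac{L^2}{4\eta(T)}.
\]
Let $g_0$ be the convolution of $\min\{(Lz-\frac12)\vee0,\ D'+1\}$ with a smooth probability density supported in $[-\frac1{2L},\frac1{2L}]$. Then $g_0\in C_b^\infty$ is non-decreasing, $L$-Lipschitz and zero on $]-\infty,0]$. The convolution changes the function by at most $1/2$, so $g_0\ge V_\eps(T,\cdot)\vee0$ on $]0,\infty[$.

Choose a smooth non-decreasing $\Sigma:\R\to\R$ with $\Sigma(r)=r$ for $r\ge-1$ and $\Sigma(r)=-2$ for $r\le-3$. Take a sequence $\eps_j\downarrow0$ in the range allowed in Step 2. Set $\phi_j=\Sigma(V_{\eps_j})$ for $z>0$ and $\phi_j=-2$ for $z\le0$. Each $\phi_j$ is smooth and equals $-2$ for $z$ outside a compact subset of $]0,\infty[$. It coincides with $V_{\eps_j}$ on the open set $\{\phi_j>0\}$, and $\phi_j\vee0=V_{\eps_j}\vee0$ for $z>0$. All the stated properties follow.
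\end{proof}

\end{document}
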